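# Leave-one-out stability of monotone and convex penalized splines

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Active set; cone projection; convex regression; cross-validation; monotone regression.

*MSC 2010:* Primary 62G08; secondary 62G20.

*Abstract:* A shape-constrained penalized spline lies on a face of a polyhedral cone. The usual cross-validation shortcut is exact for each observation whose deletion leaves that face unchanged. We determine the order of the expected proportion of deletions that change the face. We assume normal errors, $k$ equally spaced knots, a well-spread design of size $n$, and a penalty parameter $O(n/k)$. For a monotone fit to any bounded regression function $f$, the proportion is $O(\{E(\mathrm{edf})/n\}^{1/2})$, where edf is the effective degrees of freedom. Its order is exactly $n^{-1/3}$ if $f'$ is positive and continuous and $k$ exceeds a large multiple of $n^{1/3}$. For a convex fit, if $f''$ is positive and continuous and $k$ exceeds a large multiple of $n^{1/5}$, the order is exactly $(k/n)^{1/2}$, although the expected edf stays of order $n^{1/5}$. For such functions and $k$ proportional to $n$, almost every deletion preserves the monotone face, while a positive fraction changes the convex face.

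## 1. INTRODUCTION AND BACKGROUND

Suppose that a monotone or convex curve is to be fitted to observations

$$y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$

with fixed $x_i\in[0,1]$ and independent standard normal $\epsilon_i$. Ramsay (1988) and Meyer (2008) imposed such shapes on regression splines, and Meyer (2012) combined them with the difference penalty of Eilers & Marx (1996).

To describe that estimator, take $k\ge3$ equally spaced knots from 0 to 1 and continue the grid past both ends. Let $B$ contain the values at the design points of the $m=k+p-1$ B-splines of degree $p$, and let $D$ take $q$th differences. The coefficients minimize $\|y-Bb\|^2+\lambda\|Db\|^2$ over

$$\mathcal C=\{b: a_j^tb\ge0,\ j=s,\dots,m-1\}.$$

In the monotone case $s=1$ and $a_j^tb=b_{j+1}-b_j$. In the convex case $s=2$ and $a_j^tb=b_{j-1}-2b_j+b_{j+1}$. Meyer (2012) takes $p=s+1$. We allow $s-1\le p\le s+1$, and for these degrees $\mathcal C$ describes the shape exactly.

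Each index $j$ corresponds to an edge of the cone. The set $\hat J$ of indices at which the fitted coefficients satisfy the inequality strictly identifies the *face* of the fit. On each face the fitted vector $\hat\mu$ is linear in $y$. Write $h_i$ for the diagonal elements of this linear map and edf for their sum. Let $\hat J_{(-i)}$ be the face, and $\tilde y_i$ the prediction at $x_i$, when observation $i$ is deleted. If $\hat J_{(-i)}=\hat J$, then

$$y_i-\tilde y_i=\frac{y_i-\hat\mu_i}{1-h_i}.\tag{1}$$

Meyer (2012) bases generalized cross-validation on (1). In her simulations the face survived roughly nine deletions in ten, and otherwise gained or lost an edge or two.

We ask what governs this proportion. Call observation $i$ *pivotal* if $\hat J_{(-i)}\ne\hat J$, and put

$$\pi_r=\frac1n\sum_{i=1}^nP\big(|\hat J\,\triangle\,\hat J_{(-i)}|\ge r\big).$$

Then $\pi_1$ is the expected proportion of pivotal observations. Adding knots cuts the sample space into more and more regions, so one might expect $\pi_1$ to grow with $k$. Under the assumptions of Section 2, and for smooth strictly shaped $f$, this is what happens for convex splines. For monotone splines the growth stops at order $n^{-1/3}$.

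Formula (1) for linear smoothers rests on the leave-one-out lemma of Craven & Wahba (1979). Rahnama Rad & Maleki (2020) studied its analogues for high-dimensional penalized estimators. The closest work on our question concerns $\ell_1$ penalties. Stephenson & Broderick (2020) gave support-recovery conditions under which no deletion changes the active set. Auddy et al. (2024) bounded the size of the change for Gaussian covariates and an added ridge penalty. These results do not cover the edges of a spline cone, which are nonrandom and nearly collinear. Meyer & Woodroofe (2000) bounded the expected dimension of the face in isotonic regression. We know of no earlier rate for $\pi_1$, even for unsmoothed isotonic or convex regression.

Section 2 reduces the problem to a weighted sum of differences of the noise. Section 3 gives the rates, Section 4 draws consequences for cross-validation and for the unsmoothed estimators, and Section 5 discusses the contrast between the two shapes.

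## 2. COUNTING THE CHANGES OF FACE

Put $N=n/m$. For a fixed $\kappa\ge1$ we assume:

(A1) No basis function is nonzero at more than $\kappa N$ design points. The smallest eigenvalue of $B^tB$ is at least $N/\kappa$, even after any one row of $B$ is removed.

(A2) $q\ge s$ and $0\le\lambda\le\kappa N$.

An equally spaced design with $n\ge6k$ satisfies (A1) with an absolute $\kappa$, since every knot interval retains enough well-separated points to determine a cubic. Condition (A2) keeps the unconstrained edf of order $k$. It corresponds to the regression-spline regime of Claeskens, Krivobokova, & Opsomer (2009), but $k$ may be as large as a multiple of $n$. Positive constants $c,C$ depend only on $\kappa$ and $q$, and $\asymp$ denotes equality up to such constants.

In all proofs we take $\sigma=1$ and multiply the coefficients by $\sqrt N$. Let $\mu_i=f(x_i)$ and

$$G=\frac{B^tB}{N},\quad A=G+\frac\lambda N D^tD,\quad g=\frac{B^ty}{\sqrt N},\quad \xi=g-Eg,\quad \beta=G^{-1}\xi .$$

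The matrices $A$ and $G$ are banded with eigenvalues in $[c,C]$, and $\xi$ is normal with covariance $G$. The estimate $\hat b$ minimizes $Q(b)=b^tAb-2g^tb$ over $\mathcal C$, and $\hat\mu=B\hat b/\sqrt N$.

The edge $\gamma_j$ has $l$th element $1\{l>j\}$ if $s=1$, and $(l-j)_+$ if $s=2$. Thus $a_j^t\gamma_l=1\{j=l\}$. Define the *slacks* $w_l=\gamma_l^t(A\hat b-g)$. The Kuhn–Tucker conditions say that $A\hat b-g$ is orthogonal to the polynomial sequences of degree below $s$, that every $w_l\ge0$, and that $w_l=0$ for $l\in\hat J$.

For a set $J$ of edges, let $V_J$ be spanned by those polynomial sequences and the $\gamma_j$, $j\in J$. Let $R_Jg$ minimize $Q$ over $V_J$, and put $\rho_{J,l}=\gamma_l-R_JA\gamma_l$. The matrix $R_J$ is symmetric, and on $\{\hat J=J\}$,

$$\hat b=R_Jg,\qquad w_l=-\rho_{J,l}^tg,\qquad \mathrm{edf}=\mathrm{tr}(R_JG)\asymp|J|+1 .$$

Let $b_0$ and $\mu_0$ be the fit to the noiseless data $\mu$. The optimality conditions for $\hat b$ and $b_0$, and Stein's identity, give

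$$\|\hat\mu-\mu_0\|^2\le(\hat b-b_0)^tA(\hat b-b_0)\le\xi^t(\hat b-b_0),\qquad E\,\xi^t\hat b=E(\mathrm{edf}).\tag{2}$$

For a set $I$ of edges, let $b^I$ minimize $Q$ over $\{b\in\mathcal C:a_l^tb=0,\ l\in I\}$, and let $w_l^I=\gamma_l^t(Ab^I-g)$.

**Lemma 1.** *Let $v=\sum_{l\in I}\chi_la_l\neq0$, $\nu^2=v^tG^{-1}v$ and $\zeta=v^t\beta/\nu$. Then $\zeta$ is standard normal and independent of $g^\perp=g-\zeta v/\nu$. Given $g^\perp$, the fit $b^I$ does not depend on $\zeta$, and each $w^I_l$, $l\in I$, is affine in $\zeta$ with slope $-\chi_l/\nu$. Moreover, $\hat J\cap I=\emptyset$ if and only if $w^I_l\ge0$ for all $l\in I$, and then $\hat b=b^I$.*

*Proof.* We have $\mathrm{cov}(g,\zeta)=v/\nu$ and $\gamma_l^tv=\chi_l$. Also $v^tb=0$ for every $b$ allowed in the definition of $b^I$. The last assertion follows from the Kuhn–Tucker conditions. ■

For $l\notin J$, let $\omega_{J,l}=\lim_{t\downarrow0}t^{-1}P(\hat J=J,\ w_l<t)$. Adding $ta_l$ to $g$ lowers $-\rho_{J,l}^tg$ by $t$, and changes neither $R_Jg$ nor the other slacks for the face $J$. So $P(\hat J=J,\ w_l\ge t)$ is the probability that $g+ta_l$ produces the face $J$. Differentiating the normal density gives

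$$0\le\omega_{J,l}=-E\big[a_l^t\beta;\ \hat J=J\big].$$

Consequently, for any weights $U_{J,l}\ge\|\rho_{J,l}\|_1$,

$$\Gamma:=\sum_J\sum_{l\notin J}\|\rho_{J,l}\|_1\,\omega_{J,l}\ \le\ -E\sum_{l\notin\hat J}U_{\hat J,l}\,a_l^t\beta .\tag{3}$$

The quantity $\Gamma$ is akin to the total geometric influence of Keller, Mossel, & Sen (2012). The use of (3) is that $a_l^t\beta$ is a difference of noise terms, so smooth weights produce cancellation.

**Proposition 1.** *Assume (A1), (A2) and $\|\mu_0-\mu\|_\infty\le K$, with $\sigma=1$. Then, with a constant depending also on $K$,*

$$\pi_r\le C_K\left\{\frac{\Gamma}{r\sqrt{mn}}+\frac{E(\mathrm{edf})}n\right\},\qquad r\ge1 .$$

*Proof.* Fix $i$ and let the $i$th response vary over values $t$. At $t=\tilde y_i$ the full fit equals the deleted fit, because the extra squared residual vanishes there. The $i$th fitted value is piecewise linear in $t$. Since $R_J\preceq G^{-1}$, (A1) puts its slopes in $[0,\kappa/(N+\kappa)]$. Hence

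$$y_i-\hat\mu_i=(1-\bar h_i)(y_i-\tilde y_i),\qquad 0\le h_i,\bar h_i\le\frac{\kappa}{N+\kappa}.\tag{4}$$

The face can change only at a *crossing*, a value of $t$ at which $a_l^t\hat b=w_l=0$ for some $l$. The data vectors with one such index lie in finitely many hyperplanes. Those with two lie in finitely many subspaces of codimension two. So, almost surely, there are finitely many crossings, and each changes at most one edge.

Let $\phi$ be the standard normal density. Projecting the boundary piece $\{\hat J=J,\ w_l=0\}$ along the $i$th axis, and using $\partial w_l/\partial y_i=-(B\rho_{J,l})_i/\sqrt N$, gives

$$E\sum_{\text{crossings }t}\phi(t-\mu_i)=N^{-1/2}\sum_J\sum_{l\notin J}|(B\rho_{J,l})_i|\,\omega_{J,l}.$$

By (A1), the sum of the right side over $i$ is at most $\kappa\sqrt N\,\Gamma$.

Condition on the other responses, and suppose that $|\tilde y_i-\mu_i|\le K'$. The Mills ratio is bounded on $[-K',\infty)$, so a crossing $t$ lies between $\tilde y_i$ and $y_i$ with probability at most $C_{K'}\phi(t-\mu_i)$. Markov's inequality now gives the first term of the bound.

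If $|\tilde y_i-\mu_i|>K'$ and $|\epsilon_i|\le1$, then (4) forces $|\hat\mu_i-\mu_{0i}|\ge1$, provided $K'$ is large enough in terms of $K$ and $\kappa$. As $\tilde y_i$ and $\epsilon_i$ are independent, (2) gives

$$\sum_iP(|\tilde y_i-\mu_i|>K')\le C\,E\|\hat\mu-\mu_0\|^2\le C\,E(\mathrm{edf}).\qquad■$$

## 3. RATES FOR MONOTONE AND CONVEX FITS

The proofs of the three theorems are deferred to the appendix. The first does not require the shape assumption to be correct.

**Theorem 1.** *Assume (A1) and (A2), and let $\sup f-\inf f\le\kappa\sigma$. For the monotone fit and every $r\ge1$,*

$$\pi_r\le C\left\{\frac1r\sqrt{\frac{E(\mathrm{edf})}{n}}+\frac{E(\mathrm{edf})}{n}\right\},\qquad E(\mathrm{edf})\le C\min(k,n^{1/3}).$$

*In particular, $\pi_1\le C\min\{(k/n)^{1/2},\,n^{-1/3}\}$.*

**Theorem 2.** *Assume (A1) and (A2), and let $f$ be convex with Lipschitz constant at most $\kappa\sigma$. For the convex fit and every $r\ge1$,*

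$$\pi_r\le C\left\{\frac1r\sqrt{\frac{k\log k}{n}}+\frac kn\right\}.$$

The next theorem gives exact orders. It shows that $k$ cannot be replaced by $E(\mathrm{edf})$ in the convex case.

**Theorem 3.** *Assume (A1) and (A2). Suppose that $\theta\le f^{(s)}\le\kappa\theta$ on $[0,1]$, where $0<\theta\le\sigma$, and put $d=(n\theta^2/\sigma^2)^{1/(2s+1)}$. There is a constant $C_0=C_0(\kappa,q)$ such that, if $\log k\le d\le k/C_0$, then $E(\mathrm{edf})\asymp d$ and*

$$\pi_1\asymp\sqrt{d/n}\quad\text{for the monotone fit }(s=1),\qquad\quad \pi_1\asymp\sqrt{k/n}\quad\text{for the convex fit }(s=2).$$

A straight line with $d=\min(k/C_0,n^{1/3})$ therefore attains the last bound of Theorem 1, up to a constant, for all sufficiently large $k$.

## 4. EXTENSIONS

Let CV be the sum of squares of the left side of (1), and $\mathrm{CV}^*$ that of the right side. If $M$ observations are pivotal, (4) gives

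$$|\mathrm{CV}-\mathrm{CV}^*|\le C\,\frac kn\,M\max_i(y_i-\hat\mu_i)^2 .$$

Under the conditions of Theorem 1 or 2, the appendix shows that $\|\mu_0-\mu\|_\infty\le C\sigma$. If also $k\le\sqrt n$, then (2) gives $\|\hat\mu-\mu_0\|_\infty\le C\|\xi\|/\sqrt N=O_p(\sigma)$. Hence

$$\mathrm{CV}-\mathrm{CV}^*=O_p(\sigma^2k\,\pi_1\log n).$$

For either shape this is $o_p(\sigma^2)$ when $k=o(n^{1/3}/\log n)$. At a given $\lambda$ satisfying (A2), the total error of the shortcut is then negligible beside the charge for a single degree of freedom. This range of $k$ includes the one used for the monotonicity check in Meyer (2012).

The theorems also cover classical isotonic and convex least squares, when equally spaced design values are each observed a fixed number $N\ge2$ of times. Take $p=s-1$ and $\lambda=0$, with one basis function for each design value, so that (A1) holds with $\kappa=2$. For fixed $f$ with $f^{(s)}$ positive and continuous, the expected number of pivotal observations has order $n^{2/3}$ in isotonic regression and order $n$ in convex regression.

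## 5. EXAMPLE AND DISCUSSION

The function $f(x)=e^x$ satisfies both constraints. With an equally spaced design and $k$ of order $\sqrt n$, Theorem 3 gives $\pi_1$ of order $n^{-1/3}$ for the monotone fit and $n^{-1/4}$ for the convex fit. With $k=\lfloor n/6\rfloor$ the monotone order is unchanged, while the convex proportion is bounded away from zero. In both cases the convex fit has the smaller expected edf for large $n$.

A heuristic reason is that the jumps of a monotone fit behave like minimizers of Brownian motion with drift, which usually stay in place under a small tilt (Groeneboom, 1989). The kinks of a convex fit are contact points with integrated Brownian motion (Groeneboom, Jongbloed, & Wellner, 2001). Such points move under very small tilts, as in the work of Sinai (1992) on Burgers' equation, and a finer grid of knots records more of that movement.

Our constants are not explicit, so the theorems describe how the proportion scales and do not reproduce the figure of nine in ten. We have not treated non-normal errors or penalties with $\lambda k/n\to\infty$. We also do not know whether the logarithm in Theorem 2 is needed outside the setting of Theorem 3.

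## APPENDIX

Intervals of indices consist of integers, and $\|z\|_I$ is the Euclidean norm of $z$ restricted to $I$. If $I$ has $L$ elements, let $I^+$ and $3I$ be the integers at distance less than $L$ and at most $L$ from $I$, respectively. When $3I\subset[1,m]$, fix weights $1_I\le\chi\le1_{I^+}$ whose $s$th differences are $O(L^{-s})$. The vector $v_I=\sum\chi_la_l$ is supported on $3I$, and $\|v_I\|\le CL^{1/2-s}$.

The *nodes* $j_0<\dots<j_T$ of a set $J$ are its elements together with $s-1$ and $m$. The vectors $\gamma_{j_t}$ all belong to $V_J$. The $t$th *gap* runs from $j_{t-1}$ to $j_t$ and has length $\ell_t=j_t-j_{t-1}$. For $l$ in that gap put

$$u_l=(l-j_{t-1})(j_t-l)/\ell_t .$$

When $s=2$, also put $\psi_l=\alpha\gamma_{j_{t-1}}+(1-\alpha)\gamma_{j_t}-\gamma_l$, with $\alpha=(j_t-l)/\ell_t$. This is the hat vector on the gap with peak $u_l$ at $l$.

### Upper bounds

The bound on $R_J$ below is a version of the uniform Lipschitz property studied by Shen & Wang (2011) and Lebair & Shen (2015).

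**Lemma 2.** *If $s=1$, then $R_J$ has norm at most $C$ on $\ell_\infty$ and on $\ell_1$, and $\|\rho_{J,l}\|_1\le Cu_l$. If $s=2$, there are numbers $\Omega_t\ge c\sqrt{\ell_t}$ such that, for $l$ in the $t$th gap,*

$$\|\rho_{J,l}\|_1\le Cu_l\sqrt{\ell_t}\,\Omega_t,\qquad\sum_t\Omega_t^2\le Cm,\qquad\sum_t\Omega_t^4\le C\sum_t\ell_t^2 .$$

*Proof.* Let the columns of $X$ be the indicators of $(j_{t-1},j_t]$ if $s=1$, and the unit hat vectors at the nodes if $s=2$. Let $\Lambda$ be the diagonal matrix of column sums. With $F=X^tAX$ we have $R_J=XF^{-1}X^t$, and $\Lambda^{-1/2}F\Lambda^{-1/2}$ has bounded bandwidth and eigenvalues in $[c,C]$. The inverse of such a matrix decays exponentially away from the diagonal, with constants depending only on these bounds (Demko, Moss, & Smith, 1984). Thus

$$|(F^{-1})_{tt'}|\le Ce^{-c|t-t'|}(\Lambda_t\Lambda_{t'})^{-1/2}.\tag{5}$$

Let $s=1$. The elements of $A\mathbf 1=G\mathbf 1$ lie in $[1/\kappa,\kappa]$, so the diagonal matrix $\Lambda'$ of row sums of $F$ is comparable to $\Lambda$. The matrix $F-\Lambda'$ is banded, with bounded off-diagonal elements and zero row sums. By (5) and $\Lambda_t\ge1$, the matrix $F^{-1}\Lambda'=\mathrm{Id}-F^{-1}(F-\Lambda')$ is bounded on $\ell_\infty$. So is $R_J=X(F^{-1}\Lambda')(\Lambda')^{-1}X^t$, and symmetry gives the $\ell_1$ bound. Finally, $\mathrm{Id}-R_JA$ annihilates $V_J$, and $\|\gamma_l-\gamma_j\|_1\le2u_l$ for the node $j$ nearest to $l$.

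Let $s=2$. Then $\rho_{J,l}=R_JA\psi_l-\psi_l$. The element $(X^tA\psi_l)_{t'}$ vanishes unless $|t'-t|\le C$, and its modulus is at most $C\Lambda_{t'}^{1/2}u_l\sqrt{\ell_t}$. By (5), the first bound holds with $\Omega_t=\sum_{t'}e^{-c|t-t'|}\Lambda_{t'}^{1/2}$. The other two follow from Young's convolution inequality. ■

The next lemma supplies the familiar risk rates in our setting; compare Zhang (2002) and Chatterjee (2016).

**Lemma 3.** *Fix $b^*\in\mathcal C$ and put $z=\hat b-b^*$. If $3I\subset[1,m]$, then*

$$\sum_{j\in I}a_j^t\hat b\le\sum_{j\in I^+}a_j^tb^*+C|I|^{1/2-s}\|z\|_{3I}.\tag{6}$$

*For $1\le H\le m$,*

$$E(\mathrm{edf})=E\,\xi^tz\le CH^{s-1/2}\sum_ja_j^tb^*+C\big\{(m/H+\log m)\,E\|z\|^2\big\}^{1/2}.\tag{7}$$

*Proof.* The left side of (6) is at most $v_I^tb^*+v_I^tz$, which proves (6).

Let $S_I$ be the largest absolute sum of $\xi$ over a subinterval of $I$. Adding an independent normal vector to $\xi$ makes its elements independent with bounded variance, so Jensen's and Doob's inequalities give $ES_I^2\le C|I|$. On $I$, the vector $z$ is a polynomial of degree below $s$ plus $\sum_{j\in I}(a_j^tz)\gamma_j$. Its supremum and total variation there are therefore at most

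$$C|I|^{-1/2}\|z\|_I+C|I|^{s-1}\sum_{j\in I}|a_j^tz| .$$

Since $|a_j^tz|\le a_j^t\hat b+a_j^tb^*$, summation by parts and (6) give

$$\sum_{j\in I}\xi_jz_j\le CS_I\Big(|I|^{-1/2}\|z\|_{3I}+|I|^{s-1}\sum_{j\in I^+}a_j^tb^*\Big).$$

Partition $[2,m-1]$ into $O(m/H+\log m)$ intervals of length at most $H$, shrinking geometrically towards the ends, so that the sets $3I$ lie in $[1,m]$ and have bounded overlap. Sum over these intervals, add the terms $\xi_1z_1$ and $\xi_mz_m$, and apply the Cauchy–Schwarz inequality. ■

*Proof of Theorem 1.* Subtract a constant so that $|f|\le\kappa$. Lemma 2 gives $\|b_0\|_\infty\le C\sqrt N$, so $\|\mu_0-\mu\|_\infty\le C$ and Proposition 1 applies.

Use the weights $Cu_l$ in (3). The contribution of one gap is a multiple of

$$-\sum_{j_{t-1}<l<j_t}u_l(\beta_{l+1}-\beta_l)=\sum_{j_{t-1}<l\le j_t}(u_l-u_{l-1})\beta_l .$$

The increments of $u$ decrease and lie in $[-1,1]$. So this sum is at most $3|\beta(I_t)|$ for some subinterval $I_t$ of $(j_{t-1},j_t]$, where $\beta(I)=\sum_{l\in I}\beta_l$.

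Split each of the $T$ disjoint intervals $I_t$ into dyadic intervals, with at most two of each length. Put $\bar T=ET$. For any $x\ge0$, the expected contribution of the pieces of length $L$ to $\sum_t|\beta(I_t)|$ is at most

$$2\bar Tx+\sum_{I\text{ dyadic},\,|I|=L}E(|\beta(I)|-x)_+ .$$

Here $\beta(I)$ is normal with variance at most $\kappa L$. If $L>m/\bar T$, take $x=0$ to obtain $Cm/\sqrt L$. Otherwise take $x=(mL/\bar T)^{1/4}$ and use $(|\beta(I)|-x)_+\le\beta(I)^4/x^3$ to obtain $C\bar T^{3/4}(mL)^{1/4}$. Both bounds sum geometrically over $L$, and hence

$$\Gamma\le C\sqrt{m\bar T}\le C\sqrt{m\,E(\mathrm{edf})}.$$

This proves the bound on $\pi_r$.

Always $\mathrm{edf}\le m$. If $m\ge n^{1/3}$, apply (7) with $b^*=b_0$ and $H=mn^{-1/3}$. We have $\sum_ja_j^tb_0\le C\sqrt N$, and $E\|z\|^2\le CE(\mathrm{edf})$ by (2). It follows that $E(\mathrm{edf})\le Cn^{1/3}$. ■

*Proof of Theorem 2.* Extend $f$ linearly beyond $[0,1]$, preserving convexity and the Lipschitz constant. Put $b_j^*=\sqrt Nf(x_j^*)$, where $x_j^*$ is the centre of the $j$th B-spline. Then $b^*\in\mathcal C$, $\|Bb^*/\sqrt N-\mu\|_\infty\le C/m$, and $\|Eg-Ab^*\|_\infty\le C\sqrt N/m$. Optimality of $b_0$ gives $\|b_0-b^*\|\le C\|Eg-Ab^*\|$. So $\|\mu_0-\mu\|_\infty\le C$ and Proposition 1 applies.

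Two summations by parts on a gap give

$$-\sum_{j_{t-1}<l<j_t}u_l\,a_l^t\beta=\frac2{\ell_t}\sum_{j_{t-1}<l<j_t}\beta_l-\Big(1-\frac1{\ell_t}\Big)(\beta_{j_{t-1}}+\beta_{j_t}).$$

Multiply by $\sqrt{\ell_t}\,\Omega_t$ and sum over $t$. By the Cauchy–Schwarz inequality, the first terms total at most $C\sqrt m\,\|\beta\|$. Writing $x_-=\max(-x,0)$, we obtain from (3) and Lemma 2

$$\Gamma\le Cm+C\,E\sum_t\Omega_t^2\big\{(\beta_{j_{t-1}})_-+(\beta_{j_t})_-\big\}.\tag{8}$$

This is at most $Cm(1+E\|\beta\|_\infty)\le Cm\sqrt{\log m}$. ■

To remove the logarithm, we show that the noise at the selected edges is no larger than typical noise, in the direction that matters.

**Lemma 4.** *If $s=2$, then $E\sum_{j\in\hat J}(\beta_j)_-^2\le C(E|\hat J|+\log m)$.*

*Proof.* Fix $j$, and let $L_j$ be the largest power of two not exceeding $\min(j-1,m-j)$. For $L=1,2,4,\dots,L_j$ put

$$v^L=\sum_l\tfrac12|l-j|\,(1-|l-j|/L)_+^2\,a_l .$$

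Then $v^1=0$, and taking second differences shows that $\|v^L-e_j\|\le CL^{-1/2}$, where $e_j$ is the $j$th unit vector. Write

$$\beta_j=\sum_{L=2,4,\dots,L_j}Z_{j,L}+(e_j-v^{L_j})^t\beta,\qquad Z_{j,L}=(v^L-v^{L/2})^t\beta .$$

The variances of the last terms sum over $j$ to at most $C\log m$.

The vector $v^L-v^{L/2}$ is a nonnegative combination of the $a_l$ with $l\in I=(j-L,j+L)$. By Lemma 1, given $g^\perp$, the indicator of $\hat J\cap I\ne\emptyset$ is nondecreasing in $Z_{j,L}$. It is therefore nonpositively correlated with $(Z_{j,L})_-^4$, and

$$E[(Z_{j,L})_-^4;\ j\in\hat J]\le CL^{-2}P(\hat J\cap I\neq\emptyset).$$

The sum over $j$ is at most $CL^{-1}E|\hat J|$. By the Cauchy–Schwarz inequality, $\sum_jE[(Z_{j,L})_-^2;\ j\in\hat J]\le CL^{-1/2}E|\hat J|$. Sum over $L$ using Minkowski's inequality. ■

### Proof of Theorem 3

**Preliminaries and upper bounds.** Put $H=m/d$. By taking $C_0$ large, we may assume that both $H$ and $d$ exceed any given constant.

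Extend $f$ with $f^{(s)}=\theta$ outside $[0,1]$. Define $b^*$ from its values as in the proof of Theorem 2, and put $z=\hat b-b^*$. This spline approximation reproduces polynomials of degree below $s$, so its error is $O(\theta m^{-s})$. Since $\sqrt N\theta m^{-s}=H^{-s-1/2}$ and $q\ge s$,

$$a_j^tb^*\asymp H^{-s-1/2},\qquad g=Ab^*+\eta+\xi,\qquad\|\eta\|_\infty\le CH^{-s-1/2}.$$

Optimality gives $z^tA z\le(\eta+\xi)^tz$, and $\|\eta\|^2\le Cd$. Together with (7), this yields

$$E\|z\|^2\le Cd,\qquad E|\hat J|\le CE(\mathrm{edf})\le Cd.\tag{9}$$

If an interval $I\subset[1,m]$ has at least three elements and misses $\hat J$, then

$$\|z\|_I^2\ge c\,(|I|/H)^{2s+1}.\tag{10}$$

To see this, take $3I'\subset I$ with $|I'|\ge|I|/5$, and note that $|v_{I'}^tz|=v_{I'}^tb^*\ge c|I|H^{-s-1/2}$.

Applying (10) to the gaps longer than $H$ gives

$$E\sum_t\ell_t^2\le mH+CH^2E\|z\|^2\le CmH.$$

As $\sum_t\ell_t\ge m-1$, the Cauchy–Schwarz inequality gives $ET\ge cd$. Hence $E(\mathrm{edf})\asymp d$.

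For $s=1$, the upper bound on $\pi_1$ is now Theorem 1. For $s=2$, subtracting a linear function from $f$ changes no face and puts us in the setting of Theorem 2. Then (8), Lemmas 2 and 4, and the Cauchy–Schwarz inequality give $\Gamma\le Cm+C(mH)^{1/2}d^{1/2}\le Cm$. Proposition 1 gives $\pi_1\le C\sqrt{k/n}$.

**Two tools for the lower bounds.** Let $\zeta$ be standard normal, with distribution function $\Phi$, and let $\mathcal U$ be an interval with right endpoint $\tau\le K$. For $0<\varepsilon\le1$,

$$P(\zeta\in\mathcal U,\ \zeta>\tau-\varepsilon)\ge c_K\,\varepsilon\,P(\zeta\in\mathcal U).\tag{11}$$

Indeed, the conditional probability is at least $1-\Phi(\tau-\varepsilon)/\Phi(\tau)$, and $\log\Phi$ is concave.

For an interval $I$, let $\mathcal X(I)$ be the set of observations whose rows of $B$ are supported in $I$.

**Lemma 5.** *For each $K$ there is an $L_0$ with the following property. Let $I\subset[1,m]$ have $L$ elements, where $L_0\le L\le H$. Outside an event of probability at most $2e^{-cNL}$, the set $\mathcal X(I)$ contains at least $cNL$ pivotal observations whenever both of these conditions hold:*

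*(i) $\|z\|_I\le K$;*

*(ii) for some $l\notin\hat J$, the vector $\rho=\rho_{\hat J,l}$ has constant sign and modulus greater than $\sqrt Nw_l$ on $I$.*

*Proof.* If $i$ is not pivotal, the $l$th slack of the deleted fit equals $w_l+(y_i-\tilde y_i)(B\rho)_i/\sqrt N$, and this must be nonnegative. By (4), $i$ is therefore pivotal if $(y_i-\hat\mu_i)(B\rho)_i<-\sqrt Nw_l$.

By (A1), $|\mathcal X(I)|\ge(L-2p)N/\kappa$. Outside an event of the stated probability, Hoeffding's inequality shows that at least 1% of these observations have $\epsilon_i>2$ and at least 1% have $\epsilon_i<-2$. By (i), at most $CK^2$ of them have $|\hat\mu_i-\mu_i|>1$. Thus $cNL$ residuals exceed 1 and $cNL$ are below $-1$. For $i\in\mathcal X(I)$, the value $(B\rho)_i$ is a weighted average of elements of $\rho$ in $I$. So by (ii), one of these two groups is pivotal. ■

In what follows $K_1$, $K$ and $\delta$ are chosen in terms of $\kappa$ and $q$. Later constants may depend on them, and $C_0$ is chosen last.

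**Lower bound for $s=1$.** Put $L=\lfloor\delta H\rfloor$. Take as many disjoint windows $W\subset[1,m-1]$ as possible, each consisting of five consecutive intervals $I_1,\dots,I_5$ of length $L$. Their number is comparable to $d/\delta$. Fix $l_0\in I_3$, and apply Lemma 1 to the set $W$ with $v=v_{I_3}$. The weights rise from 0 to 1 in $L$ steps, so $\nu\asymp L^{-1/2}$. Call $W$ *good* if

$$\hat J\cap W=\emptyset,\qquad\zeta\le2,\qquad\|z\|_W\le K,\qquad w_{l_0}\le K\sqrt H .$$

We claim that the probability of being good, averaged over the windows, is at least $1/2$. By (9), the first condition fails with average probability at most $C\delta$, and we fix $\delta$ to make this less than $0.1$. The second fails with probability less than $0.1$.

For the last two conditions, let $W'$ consist of the indices within $2K_1H$ of $l_0$. The average of $E\|z\|_{W'}^2$ is at most $CK_1$, by (9). So with average probability at least $0.8$ we have

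$$\|z\|_{W'}^2\le CK_1,\qquad S_{W'}\le C\sqrt{K_1H}.$$

For large $K_1$, (10) then provides a node $j$ with $l_0-K_1H-1\le j\le l_0$. The slack vanishes at a node, so

$$w_{l_0}=-\sum_{j<l\le l_0}(Az-\eta-\xi)_l\le CK_1\sqrt H .$$

Choosing $K$ large proves the claim.

Given $g^\perp$, the values of $\zeta$ for which $\hat J\cap W=\emptyset$ form a half-line $(-\infty,\tau]$ or the empty set, and $\hat b$ is constant on this set. A good window has $\tau\le\zeta+\nu w_{l_0}\le C$. Apply (11) conditionally on $g^\perp$, with $\varepsilon=c(NL)^{-1/2}$. With probability at least $c\varepsilon P(W\text{ good})$, we have $\hat J\cap W=\emptyset$, $\|z\|_W\le K$, and some $l\in I_3^+$ satisfies

$$\sqrt Nw_l\le\sqrt N\varepsilon/\nu<1/2.$$

Within $W$, the vector $\rho_{\hat J,l}$ is constant except for a unit jump at $l$. Its modulus is thus at least $1/2$ on $I_1$ or on $I_5$. Lemma 5 and summation over the disjoint windows give

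$$n\pi_1\ge c\,\frac mL\,NL\,\big\{c(NL)^{-1/2}-4e^{-cNL}\big\}\ge c\,n(NH)^{-1/2}.$$

Since $NH=n/d$, this is the required bound.

**Lower bound for $s=2$.** We call the elements of $\hat J$ *kinks*. A kink $j$ is *regular* if it has kinks on both sides within distance $KH$, the interval $[j-2H,j+2H]$ lies in $[1,m]$, and the norm of $z$ on that interval is at most $K$.

*Step 1: there are many regular kinks.* Take as many disjoint intervals as possible, each made of three parts of length $\lceil K_1H\rceil$. By (9), on average at least half of them carry a squared norm of $z$ of at most $CK_1$. For large $K_1$, (10) then puts a kink in each of the three parts. A kink in the middle part is regular if $K$ is large. So the expected number of regular kinks is at least $cd$. By (6), every regular kink satisfies $a_j^t\hat b\le CH^{-3/2}$.

*Step 2: many regular kinks are isolated.* Let $L\le H$ be a power of two, and divide the indices into intervals $I$ of length $\max(1,L/4)$. Suppose that $j\in I$ is a regular kink whose nearest other kink is at a distance in $[L,2L)$. Then $\hat J\cap I^+=\{j\}$. Write $b'$ and $w'$ for the fit and slacks with the edges in $I^+$ removed, and put $Y_I=\max_{l\in I}(-w_l')$. We show that

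$$0<Y_I\le CL^2H^{-1/2}.\tag{12}$$

With $\|x\|_A^2=x^tAx$, we have

$$0>Q(\hat b)-Q(b')=2\sum_l(a_l^t\hat b)w'_l+\|\hat b-b'\|_A^2.$$

Since $w_l'\ge0$ outside $I^+$, this forces $w_j'<0$, which is the left inequality of (12).

For the right inequality, form the hat vectors $\psi_l$, $l\in I$, for the set $\hat J\setminus\{j\}$. They have height at most $3L$ and support of length $O(H)$, so $\|\psi_l\|_A^2\le CL^2H$. The vector $\hat b+(a_j^t\hat b)\psi_j$ is allowed in the definition of $b'$, and $\psi_j^t(A\hat b-g)=0$. Therefore

$$\|b'-\hat b\|_A^2\le Q(b')-Q(\hat b)\le(a_j^t\hat b)^2\|\psi_j\|_A^2 .$$

The two kinks adjacent to $j$ lie outside $I^+$. So $\psi_l^t(Ab'-g)\ge-w_l'$, while $\psi_l^t(A\hat b-g)=-w_l\le0$. It follows that

$$-w_l'\le\psi_l^tA(b'-\hat b)\le CL^2H\cdot H^{-3/2},$$

proving (12).

Now apply Lemma 1 to $I^+$ with $v=v_I$. Then $Y_I=(\zeta-\tau)/\nu$, where $\tau$ depends only on $g^\perp$ and $\nu\le CL^{-3/2}$. Also, $Y_I>0$ implies $\hat J\cap I^+\ne\emptyset$. The elementary inequality

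$$\Phi(\tau+\varepsilon)-\Phi(\tau)\le C\varepsilon\{1-\Phi(\tau)\}^{3/4}$$

and Jensen's inequality bound the probability of (12) by $C(L/H)^{1/2}P(\hat J\cap I^+\ne\emptyset)^{3/4}$. There are $O(dH/L)$ intervals, and $\sum_IP(\hat J\cap I^+\neq\emptyset)\le3E|\hat J|\le Cd$. By Hölder's inequality, the expected number of regular kinks of this type is at most $Cd(L/H)^{1/4}$.

The sum over $L\le\delta H$ is at most $Cd\delta^{1/4}$. Fix $\delta$ small. The expected number of regular kinks with no other kink within distance $\delta H$ is then at least $cd$.

*Step 3: an isolated kink is easily moved.* Put $L=\lfloor\delta H/4\rfloor$, and fix $j$ with $W=[j-4L,j+4L]\subset[1,m]$. Consider the three-dimensional space of vectors supported on $[j-L,j+L]$ and linear on each of $[j-L,j]$ and $[j,j+L]$. Let $v'$ be the orthogonal projection of $Ge_j$ onto it, and put $v=Ge_j-v'$.

Unit vectors in this space have elements of size $O(L^{-1/2})$, so $\|v'\|\le CL^{-1/2}$. Hence $\|v\|_1\le C$, $v_j\ge c$ and $\nu\asymp1$. As $v$ is orthogonal to linear sequences, $v=\sum\chi_la_l$ with $\chi_l=\gamma_l^tv$. These weights vanish unless $0<|l-j|<L$, and

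$$|\chi_l|=|(\gamma_l-\gamma_j)^tv|\le C|l-j| .$$

Apply Lemma 1 to $v$ and the set $I$ of edges in $W$ other than $j$. Write $\xi_j=\xi_j^\perp+\zeta v_j/\nu$. Because $\nu\zeta=\xi_j-(v')^t\beta$, the regression residual $\xi_j^\perp$ has variance at most $C/L$. Let $\mathcal F_j$ be the event, determined by $g^\perp$, that

$$a_j^tb^I>0,\qquad\|b^I-b^*\|_W\le K,\qquad|\xi_j^\perp|\le1 .$$

Let $\mathcal U$ be the interval of values of $\zeta$ for which $\hat J\cap I=\emptyset$. By Step 2,

$$\sum_jP(\mathcal F_j,\ \zeta\in\mathcal U)\ge cd-2me^{-cL}\ge cd .$$

The identity $\gamma_{j-1}-2\gamma_j+\gamma_{j+1}=e_j$ shows that, on $\mathcal F_j$ and for $\zeta\in\mathcal U$,

$$0\le w_{j-1}+w_{j+1}=(Az-\eta-\xi)_j\le C-\zeta v_j/\nu .$$

So $\mathcal U$ has right endpoint $\tau\le C$. At that endpoint, a slack with $0<|l-j|<L$ vanishes. Apply (11) with $\varepsilon=cN^{-1/2}$. With probability at least $c\varepsilon P(\mathcal F_j,\ \zeta\in\mathcal U)$, we have $\hat J\cap W=\{j\}$, $\|z\|_W\le K$, and

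$$\sqrt Nw_l<|l-j|/18\quad\text{for some }l\text{ with }0<|l-j|<L.\tag{13}$$

On $W$, the vector $\rho_{\hat J,l}$ is a linear function plus $\gamma_l$ plus a multiple of $\gamma_j$. Extended to $j$, its two outer linear pieces differ by exactly $|l-j|$. One of them, say the right piece $\varphi$, therefore has $|\varphi(j)|\ge|l-j|/2$.

If $\varphi$ has a zero, one of the intervals $(j+L,j+2L]$ and $(j+3L,j+4L]$ is at distance at least $L/2$ from it. On that interval, or on either if there is no zero, $\varphi$ has constant sign and $|\varphi|\ge|\varphi(j)|/9\ge|l-j|/18$. The left piece is treated symmetrically. By (13) and Lemma 5, $\mathcal X(W)$ contains $cNL$ pivotal observations, except on an event of probability at most $8e^{-cNL}$.

Kinks that are alone in their windows are more than $4L$ apart, so each observation is counted at most twice. Since $L\asymp H$ and $NHd=n$,

$$n\pi_1\ge cNL\big\{cdN^{-1/2}-8me^{-cNL}\big\}\ge c\,nN^{-1/2}.$$

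Thus $\pi_1\ge c\sqrt{k/n}$. ■
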